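# Learning on Shifting Edges: Online Learning with Drifting Stochastic Feedback Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online learning with a stochastic feedback graph, playing one of $K$ actions reveals the loss of each action with an unknown probability. Esposito, Fusco, van der Hoeven and Cesa-Bianchi (2022) found the optimal regret rates when these probabilities never change. We remove that assumption. The adversary may replace the whole probability matrix $S$ times, at unannounced rounds, or move it gradually by a comparable amount. For long horizons, and up to logarithmic factors, we obtain regret
$$\min\Bigl\{\min_\varepsilon \Bigl(\sqrt{\alpha_\varepsilon T/\varepsilon}+S/\varepsilon\Bigr),\ \min_\varepsilon\Bigl((\delta_\varepsilon/\varepsilon)^{1/3}T^{2/3}+KS/\varepsilon\Bigr)\Bigr\},$$
where $\alpha_\varepsilon$ and $\delta_\varepsilon$ bound the independence and weak domination numbers of the graphs thresholded at $\varepsilon$. We determine both rates at every horizon, with matching lower bounds for all $\varepsilon\le 1/2$. The algorithm sees only the realized out-neighborhood of its action, tolerates arbitrary correlations among the edges of a round, and takes $\tilde O(K)$ amortized time per round.

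## 1 Introduction

This paper concerns a learner who repeatedly picks one of $K$ actions, against losses fixed in advance by an adversary, and who receives unreliable feedback. When action $i$ is played in round $t$, the loss of action $j$ is revealed with probability $p_t(i,j)$. The learner is never told these probabilities, and they may change during the game.

A constant matrix $p_t=p$ gives the stochastic version of the feedback graph model of Mannor and Shamir (2011). The usual motivation is a sensor network whose links fail at random. Link quality is rarely stable, however, and the conditions that affect transmission may also affect the quantities being measured. If a loss is easier to see when it is high, the observed losses form a biased sample, and the learner cannot compute the correction.

To our knowledge, the best guarantee for a general unknown matrix is that of Esposito et al. (2022). Let $G_t^\varepsilon$ be the directed graph formed by the pairs with $p_t(i,j)\ge\varepsilon$. With the graph notions recalled in Section 2, set

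- $\alpha_\varepsilon=\max_t\alpha(G_t^\varepsilon)$ if every $G_t^\varepsilon$ is strongly observable, and $\alpha_\varepsilon=\infty$ otherwise;
- $\delta_\varepsilon=\max\{1,\max_t\delta(G_t^\varepsilon)\}$ if every $G_t^\varepsilon$ is observable, and $\delta_\varepsilon=\infty$ otherwise.

Their main theorem assumes a constant matrix, independent edges, and observability at a threshold $\tilde\Theta(K^3/T)$. It bounds the regret, up to logarithmic factors, by
$$\min\Bigl\{\min_\varepsilon\sqrt{\alpha_\varepsilon T/\varepsilon},\ \min_\varepsilon(\delta_\varepsilon/\varepsilon)^{1/3}T^{2/3}\Bigr\}.\tag{1}$$
Their algorithm estimates the matrix and commits to the estimate, which a single change can invalidate. At the other extreme, Cohen et al. (2016) show that hidden graphs that change in every round can make side observations useless, and can even make learning impossible. We determine what happens between these extremes.

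Define the *drift* of the sequence $(p_t)$ as $\sum_{t<T}v_t$, where
$$v_t=\max_{i,j}\frac{|p_{t+1}(i,j)-p_t(i,j)|}{\max\{p_{t+1}(i,j),p_t(i,j)\}}\in[0,1]$$
and $0/0=0$. A sequence with $S$ arbitrary changes has drift at most $S$. The relevant rates are
$$\begin{aligned}\Phi_s(\alpha,\varepsilon)&=\sqrt{\frac{\alpha T}{\varepsilon}}+\frac S\varepsilon+\min\Bigl\{\frac{\alpha S}{\varepsilon},\frac{\sqrt{\alpha KS}}{\varepsilon},\sqrt{\frac{KT}{\varepsilon}}\Bigr\},\\ \Phi_w(\delta,\varepsilon)&=\Bigl(\frac\delta\varepsilon\Bigr)^{1/3}T^{2/3}+\sqrt{\frac{KT}{\varepsilon}}+\frac{KS}{\varepsilon}.\end{aligned}$$

**Theorem 1 (Informal).** *An efficient algorithm, given only $K$, $T$ and a bound $S$ on the drift, has regret*
$$\tilde O\Bigl(\min\Bigl\{T,\ \inf_\varepsilon\Phi_s(\alpha_\varepsilon,\varepsilon),\ \inf_\varepsilon\Phi_w(\delta_\varepsilon,\varepsilon)\Bigr\}\Bigr).$$
*For all $K\ge3$, $T$, $S$ and $\varepsilon\le1/2$, the minimax regret is $\tilde\Theta(\min\{T,\Phi_s(\alpha,\varepsilon)\})$ over the instances with $\alpha_\varepsilon\le\alpha$. It is $\tilde\Theta(\min\{T,\Phi_w(\delta,\varepsilon)\})$ over those with $\delta_\varepsilon\le\delta$.*

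The rates simplify for thresholds $\varepsilon\ge K^3/T$. There $\sqrt{\alpha KS}\le S+\alpha K\le S+\sqrt{\alpha\varepsilon T}$, and the second term of $\Phi_w$ is at most the first. Hence
$$\Phi_s\asymp\sqrt{\alpha T/\varepsilon}+S/\varepsilon,\qquad \Phi_w\asymp(\delta/\varepsilon)^{1/3}T^{2/3}+KS/\varepsilon .$$
The first rate in (1) therefore survives $\sqrt{\alpha\varepsilon T}$ complete replacements of the matrix, and the second survives $\delta^{1/3}(\varepsilon T)^{2/3}/K$. Up to logarithms, neither survives more.

For $S=0$ we recover the first rate in (1) with no condition on the horizon. We recover the second when the condition $\varepsilon\ge K^3/T$ is placed on the threshold that attains it. Some such proviso is needed for (1) itself; see Remark 1 in Appendix B.

Our logarithmic factors are larger than those of Esposito et al., and we have not optimized them. The algorithm needs the input $S$, which in their model is known to be zero. Proposition 1 shows that this input cannot be dispensed with.

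The main difficulty is that importance weighting requires the probability of observing a loss, and the graph may change faster than it can be learned. We arrange for this probability to be known. The learner repeatedly plays a random remaining action and removes the actions it reveals. It stops once a random *target*, drawn from its current distribution $q$, has been removed. An action is then reached with probability equal to the $q$-weight that remained at the step where it was removed, which the learner can compute. If the learner plays the target after stopping, every play has marginal law exactly $q$, so the search costs no regret.

The lower bounds use random graphs whose edge densities have matching moments. These make a temporarily hidden action indistinguishable from the others.

**Additional related work.** Alon et al. (2015, 2017) established the basic rates for deterministic feedback graphs. Later work sharpened the logarithmic factors (Eldowa et al., 2023), treated short horizons (Kocák and Carpentier, 2023), and refined the bounds for time-varying graphs (Chen et al., 2021; Luo et al., 2023). In all these papers the graph is disclosed to the learner.

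Ghari and Shen (2021) study uncertain edges of a known nominal graph. Kocák et al. (2016) allow an unknown time-varying probability, but it is shared by all side observations. Hidden and changing graphs are tractable when losses are i.i.d. (Cohen et al., 2016), or under realizability assumptions (Zhang et al., 2024). Our losses are arbitrary.

Several of our ingredients have precedents:

- Thresholded graphs and block averages come from Esposito et al. (2022), and variation budgets from Besbes et al. (2014).
- The removal process is a weighted form of AlphaSample (Cohen et al., 2016). Our $S/\varepsilon$ lower bound adapts their idea of correlating edges with losses.
- Random stopping followed by reweighting is a classical debiasing device (see Rhee and Glynn, 2015). Estimating losses relative to a random action is familiar from dueling bandits (Gajane et al., 2015).
- We use a stability argument for delayed exponential weights (Cesa-Bianchi et al., 2016). We also discard algorithms that violate their presumed regret bounds, as in Pacchiano et al. (2020).
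- Hiding an atom at zero by moment matching follows work on support estimation (Wu and Yang, 2019).

## 2 Problem Setting

Let $V=[K]$, with $K,T\ge2$. A vertex of a directed graph on $V$ is *observable* if it has an in-neighbor. It is *strongly observable* if it has a self-loop or receives an edge from every other vertex. The remaining observable vertices are *weakly observable*. A graph is (strongly) observable if all its vertices are.

The independence number $\alpha(G)$ ignores loops and orientations. The weak domination number $\delta(G)$ is the least size of a set that contains an in-neighbor of every weakly observable vertex outside it.

An *instance* consists of losses $\ell_1,\dots,\ell_T\in[0,1]^K$ and independent random graphs $G_t=(V,E_t)$, with $p_t(i,j)=\mathbb P((i,j)\in E_t)$. The edges of a single graph may be dependent. In round $t$ the learner picks $I_t$ and then sees $\{(j,\ell_t(j)):(I_t,j)\in E_t\}$. Its regret is
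$$R_T=\max_{k\in V}\mathbb E\sum_{t=1}^T\bigl(\ell_t(I_t)-\ell_t(k)\bigr).$$

For an interval $I$ of rounds, let $v(I)=\sum_{t:\,t,t+1\in I}v_t$. Since $\prod(1-v_t)\ge1-\sum v_t$,
$$p_t(i,j)\ge(1-v(I))\,p_{t'}(i,j)\qquad\text{for all }t,t'\in I.\tag{2}$$
We call $I$ *calm* if $v(I)\le1/2$.

Put $L=\lceil\ln(KT)\rceil\ge2$ and $\zeta=e^{-5L}$. Tildes hide powers of $L$. Let $X$ be a sum of independent Bernoulli variables and let $\theta\ge30L$. The Chernoff bounds show that each of the following events has probability at most $\zeta$:
$$\{X<\theta\}\text{ if }\mathbb EX\ge2\theta;\qquad\{X\ge\theta\}\text{ if }\mathbb EX\le\theta/2;\qquad\{X=0\}\text{ if }\mathbb EX\ge5L.\tag{3}$$

## 3 Certified Experiments Approach

Our algorithm, EdgeTracker, runs exponential weights on estimates produced by short *experiments*. Each kind of experiment is designed for one guess of the threshold and of the graph parameter. Even under a wrong guess, its estimates certify an upper bound on the regret, so a bad guess can be dropped in time. The proofs for this section are in Appendix A.

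### 3.1 Estimating Block Averages

Fix an interval $I$ with average loss vector $c$. Suppose that in each round of $I$, independently and according to one fixed law, the learner does one of two things. It either plays an action with a label, *primary* or *secondary*, or leaves the round unlabeled and disregards it.

Let $y(i)$ be the average of $\ell_t(i)$ over the primary rounds that reveal $i$. If there are no such rounds, let $y'(i)$ be the average over the secondary rounds that reveal $i$; otherwise let $y'(i)=0$. Empty averages are zero. Define $\bar y(i)$ and $\bar y'(i)$ in the same way from $1-\ell_t(i)$. We say that $i$ is *missed* if no labeled round reveals it.

**Lemma 1.** *For every $i$,*
$$c(i)-v(I)-\mathbb P(i\text{ is missed})\le\mathbb E[y(i)+y'(i)]\le c(i)+v(I).$$
*The same holds for $\bar y(i)+\bar y'(i)$, with $1-c(i)$ in place of $c(i)$.*

### 3.2 Exponential Weights with a Certificate

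A *run* begins at some round and divides the subsequent time into epochs of $m$ rounds. Let $B=T/m$, and let $c_b$ be the average loss vector of epoch $b$.

Experiment $b$ receives a distribution $q_b$. It *prepares* during epoch $b$ and *measures* during epoch $b+1$, proposing an action in every round of both. It then outputs a vector $z_b\in\mathbb R_+^K$ and a charge $s_b\in\{0,1\}$.

A fair coin allots each round to the preparing or the measuring experiment. That experiment has its proposal played and receives the feedback. If it does not exist, an arbitrary action is played.

> **Algorithm 1: CertifiedHedge** (epoch length $m$, scale $D$). At the start of epoch $b=1,2,\dots$:
>
> 1. If fewer than $2m$ rounds of the game remain, let experiment $b-1$ finish and play arbitrarily until round $T$.
> 2. Otherwise, if $\max_k\sum_{a\le b-2}(1+s_a-z_a(k))>10LD$, let experiment $b-1$ finish and **abort**.
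> 3. Otherwise, start experiment $b$ with $q_b(i)\propto\exp\bigl(-\frac1D\sum_{a\le b-2}z_a(i)\bigr)$.

Let $\tau\le B$ be the number of experiments started. Let $\mathbb E_b$ denote expectation given the history $\mathcal F_b$ before epoch $b$. Squares of vectors are taken coordinatewise.

**Definition 1.** The experiments are *valid*, with scale $D\ge\max\{1,\sqrt B\}$ and overhead $g\ge0$, if the following hold whenever experiment $b$ is started.

1. In each epoch $e\in\{b,b+1\}$, the average loss of its proposals has $\mathbb E_b$-expectation at most $\langle q_b,c_e\rangle+g+\mathbb E_bs_b$.
2. For all $i$, $\mathbb E_bz_b(i)\le1+c_{b+1}(i)-\langle q_b,c_{b+1}\rangle+\beta_b$. Here the $\beta_b\ge0$ are fixed at the start of the run and sum to at most $D$.
3. $\langle q_b,z_b\rangle\le D/4$ always.

They are *accurate* if, in addition,
$$\mathbb E\sum_{b\le\tau}\langle q_b,z_b^2\rangle\le D^2\qquad\text{and}\qquad\mathbb E\sum_{b\le\tau}\Bigl(s_b+\bigl(1-\mathbb E_b\langle q_b,z_b\rangle\bigr)_+\Bigr)\le D.\tag{4}$$

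**Theorem 2.** *With valid experiments, the expected regret of a run against any fixed action is at most $16LmD+gT$. With accurate experiments, the run aborts with probability at most $1/2$.*

From now on in this section, $1/\varepsilon$ is a power of two and $\Delta=480L/\varepsilon$ whenever $\varepsilon$ is a parameter of an experiment.

### 3.3 Strongly Observable Graphs: Peeling to a Random Target

Fix $\alpha\in[K]$. An epoch consists of $n=360\alpha L$ *slots* of $\Delta$ rounds each, so $m=n\Delta$. With $S'=\min\{4S,B\}$, set
$$D=32L+4\sqrt{LB}+\frac{10S}{n}+\min\Bigl\{S',\sqrt{12LKS'/\alpha}\Bigr\}.$$
Let $\kappa=1$ if the second entry of the minimum is strictly smaller, and $\kappa=0$ otherwise.

We first define a random partition of $V$, the *peeling*, of which the learner will compute only a prefix. Draw an *anchor* $A\sim q$. Put $U_0=V$ and $C_0=\{A\}$. In general, put $U_{r+1}=U_r\setminus C_r$ and $u_r=q(U_r)$. For $r=1,\dots,n$:

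- If $U_r\neq\emptyset$, draw $d_r\sim q(\cdot\mid U_r)$. Let $N_r$ consist of $d_r$ and every $i\in U_r$ such that the edge $(d_r,i)$ is present in at least $60L$ of the rounds allotted to the experiment in slot $r$ of its preparation epoch.
- If $u_r\ge1/T$, let $C_r$ consist of the $\min\{|N_r|,\lceil K/\alpha\rceil\}$ smallest elements of $N_r$. Otherwise let $C_r=\emptyset$.

Finally, let $C_{n+1}=U_{n+1}$. Write $h_r=q(C_r)/u_r$, with $h_r=0$ for empty cells.

> **Algorithm 2: Peel$(\alpha,\varepsilon)$**, on input $q$.
>
> *Preparation.* Draw an independent target $J\sim q$, and let $r^\star$ be the index of its cell. Throughout slot $r$ propose $e_r$, where $e_r=d_r$ if $J\in U_r$ and $e_r=J$ otherwise. This reveals $C_0,\dots,C_{r^\star}$.
>
> *Companions.* Let $w(i)=q(i)/u_r$ for $i\in C_r$ with $r\le r^\star$, and $w(i)=0$ elsewhere. For $r\in[n]$, let $a_r=\min\{1,nh_r/(2L)\}$ if $r\le r^\star$, and $a_r=0$ otherwise. Put
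> $$\pi=\frac{w}{2L}+\Bigl(1-\frac{\|w\|_1}{2L}\Bigr)q,\qquad\nu=n\pi-\sum_{r:\,a_r>0}a_r\,q(\cdot\mid C_r).$$
> For each $r\in[n]$ draw $\chi_r\sim\mathrm{Bern}(a_r)$. Draw $j_r$ from $q(\cdot\mid C_r)$ if $\chi_r=1$, and from $\nu/\|\nu\|_1$ otherwise.
>
> *Measurement.* Assign the indices $r\in[n]$ to the slots by a uniformly random cyclic shift. In every round of the slot of $r$, propose $A$, $e_r$ or $j_r$, each with probability $1/3$. The first two choices are primary and the third is secondary.
>
> *Output.* Set $s=0$ and $z(A)=1$. For $i\in C_r$ with $1\le r\le\min\{r^\star,n\}$, use the statistics of the slot of $r$ to set
> $$z(i)=\frac1{u_r}\Bigl(\bar y(A)+y(i)+\kappa\,\frac{\mathbb I\{\chi_r=1,\ j_r=i\}}{a_r\,q(i\mid C_r)}\,y'(i)\Bigr).$$
> Set all other coordinates to zero.

The anchor deals with missing self-loops: in a strongly observable graph, two distinct actions together reveal both of their losses.

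The companions deal with edges that disappear between preparation and measurement. Without their correction, one change can spoil an entire epoch, which gives the term $\alpha S/\varepsilon$. With it, this bias becomes variance, which gives the other two entries of the minimum in $\Phi_s$.

**Theorem 3.** *On every instance with drift at most $S$, Peel$(\alpha,\varepsilon)$ is valid with scale $D$ and overhead $0$. If $\alpha_\varepsilon\le\alpha$, it is accurate.*

### 3.4 Observable Graphs: Testing before Exploring

Fix $\delta\in[K]$ and set
$$m=8K\Delta,\quad\gamma=\min\{1,(K/\delta)^{2/3}B^{-1/3}\},\quad\bar\delta=(2\delta+2)(1+\ln K),\quad D=8\sqrt{B/\gamma}+8S+4.$$
The even-numbered experiments share a set $W$ of at most $\bar\delta$ actions, and the odd-numbered ones share another. Both sets start empty.

Exploration is rare, so $W$ may be out of date by the time it is needed. We therefore test it one epoch before each use.

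> **Algorithm 3: Watch$(\delta,\varepsilon)$**, on input $q$.
>
> Draw a list $Q$ of $K$ independent samples from $q$, and draw $\xi\sim\mathrm{Bern}(\gamma)$.
>
> *Proposals.* Each epoch uses a probe set $P$. In every round, with probability $1/2$ propose a uniform entry of $Q$ (primary). Otherwise draw $j$ uniformly from $V$. Propose $j$ if $j\in P$ (secondary), and a fresh sample from $q$ if not (unlabeled).
>
> *Probe sets.* If $\xi=0$, use $P=\emptyset$ in both epochs. If $\xi=1$, prepare with $P=W$. The *test* passes if every $i\in Q$ is revealed in at least $30L$ labeled rounds of the preparation. In that case measure with $P=W$. Otherwise *sweep*, that is, measure with $P=V$.
>
> *After a sweep.* Let $\hat G$ consist of the edges observed in at least $240L$ secondary rounds of the sweep. Greedily cover its loopless vertices by out-neighborhoods. If this succeeds with at most $\bar\delta$ actions, store them as $W$. Otherwise set $W=\emptyset$.
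>
> *Output.* Set $s=1$ if there was a sweep and $s=0$ otherwise. Let $o(i)=1-(1-q(i))^K$. Using the statistics of the whole measurement epoch, set
> $$\hat c(i)=\frac{\mathbb I\{i\in Q\}}{o(i)}\Bigl(y(i)+\frac{y'(i)}\gamma\Bigr),\qquad\hat f(i)=\frac{\mathbb I\{i\in Q\}}{o(i)}\Bigl(\bar y(i)+\frac{\bar y'(i)}\gamma\Bigr),$$
> and $z(i)=\hat c(i)+\langle q,\hat f\rangle$.

**Theorem 4.** *On every instance with drift at most $S$, Watch$(\delta,\varepsilon)$ is valid with scale $D$ and overhead $\gamma\bar\delta/K$. If $\delta_\varepsilon\le\delta$, it is accurate.*

### 3.5 Choosing the Threshold

A *configuration* is either Peel$(\alpha,\varepsilon)$, with rate $\Phi_s(\alpha,\varepsilon)$, or Watch$(\delta,\varepsilon)$, with rate $\Phi_w(\delta,\varepsilon)$. Here $1/\varepsilon$ is a power of two, and $\alpha$ and $\delta$ have the form $\min\{2^j,K\}$.

> **Algorithm 4: EdgeTracker$(K,T,S)$.** Sort the configurations of rate at most $T$ by increasing rate. For each in turn, perform $2L$ fresh runs of CertifiedHedge, starting each run when the previous one aborts. Stop at round $T$. If the list is exhausted first, play arbitrarily.

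**Theorem 5.** *There is an absolute constant $C$ such that, on every instance with drift at most $S$, EdgeTracker satisfies*
$$R_T\le CL^7\min\Bigl\{T,\ \inf_{\varepsilon\in(0,1]}\Phi_s(\alpha_\varepsilon,\varepsilon),\ \inf_{\varepsilon\in(0,1]}\Phi_w(\delta_\varepsilon,\varepsilon)\Bigr\}.$$
*It uses $\tilde O(KT)$ arithmetic operations.*

## 4 Lower Bounds

Every term of the two rates is necessary. This remains true if the edges are independent and the learner knows all the parameters. The proofs are in Appendix B.

**Theorem 6.** *Let $K\ge3$, $T\ge2$, $S\ge0$, $\varepsilon\in(0,1/2]$ and $\alpha,\delta\in[K]$. For every learner there are instances with independent edges and drift at most $S$ on which, respectively,*

- *$\alpha_\varepsilon\le\alpha$ and $R_T=\tilde\Omega(\min\{T,\Phi_s(\alpha,\varepsilon)\})$;*
- *$\delta_\varepsilon\le\delta$ and $R_T=\tilde\Omega(\min\{T,\Phi_w(\delta,\varepsilon)\})$.*

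Three constructions account for the terms involving $S$.

1. Rare rounds in which one loss is certainly visible cancel the information gathered in all other rounds. This gives $S/\varepsilon$.
2. The best action is better than the rest only while no other action reveals it. This gives the minimum in $\Phi_s$.
3. The number of actions that reveal a loss is correlated with its value, and is redrawn before the learner can estimate it. This gives $KS/\varepsilon$.

The first construction also shows that the drift bound has to be supplied.

**Proposition 1.** *Even for $K=3$, no algorithm given only $K$ and $T$ satisfies the bound of Theorem 5, up to polylogarithmic factors, for all $S$ simultaneously.*

## References

- N. Alon, N. Cesa-Bianchi, O. Dekel, T. Koren. Online learning with feedback graphs: Beyond bandits. *COLT*, 2015.
- N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*, 2017.
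- O. Besbes, Y. Gur, A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.
- N. Cesa-Bianchi, C. Gentile, Y. Mansour, A. Minora. Delay and cooperation in nonstochastic bandits. *COLT*, 2016.
- H. Chen, Z. Huang, S. Li, C. Zhang. Understanding bandits with graph feedback. *NeurIPS*, 2021.
- V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 1979.
- A. Cohen, T. Hazan, T. Koren. Online learning with feedback graphs without the graphs. *ICML*, 2016.
- K. Eldowa, E. Esposito, T. Cesari, N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. *NeurIPS*, 2023.
- E. Esposito, F. Fusco, D. van der Hoeven, N. Cesa-Bianchi. Learning on the edge: Online learning with stochastic feedback graphs. *NeurIPS*, 2022. arXiv:2210.04229.
- P. Gajane, T. Urvoy, F. Clérot. A relative exponential weighing algorithm for adversarial utility-based dueling bandits. *ICML*, 2015.
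- P. M. Ghari, Y. Shen. Online learning with uncertain feedback graphs. arXiv:2106.08441, 2021.
- T. Kocák, A. Carpentier. Online learning with feedback graphs: The true shape of regret. *ICML*, 2023.
- T. Kocák, G. Neu, M. Valko. Online learning with Erdős–Rényi side-observation graphs. *UAI*, 2016.
- H. Luo, H. Tong, M. Zhang, Y. Zhang. Improved high-probability regret for adversarial bandits with time-varying feedback graphs. *ALT*, 2023.
- S. Mannor, O. Shamir. From bandits to experts: On the value of side-observations. *NeurIPS*, 2011.
- T. S. Motzkin, E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.
- A. Pacchiano, C. Dann, C. Gentile, P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. Preprint, 2020.
- C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
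- Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- M. Zhang, Y. Zhang, H. Luo, P. Mineiro. Efficient contextual bandits with uninformed feedback graphs. arXiv:2402.08127, 2024.

## A Missing Proofs from Section 3

### A.1 Proof of Lemma 1

We may assume $v=v(I)<1$. Say that a round has type 1 if it is primary and reveals $i$, and type 2 if it is secondary and reveals $i$. Types are independent across rounds. The probability of either type in round $t$ is a fixed nonnegative combination of the numbers $p_t(j,i)$. By (2), its minimum over $I$ is at least $1-v$ times its maximum.

Discard typed rounds independently, each with probability at most $v$, so as to lower both probabilities to their minima. The surviving types are i.i.d. Let $\tilde y$ be the statistic $y(i)+y'(i)$ computed from the survivors. By symmetry, $\mathbb E\tilde y\le c(i)$.

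Now $y(i)+y'(i)$ is the average of $\ell_t(i)$ over a set $F$ of rounds. If some rounds of $F$ survive, they are exactly the rounds averaged in $\tilde y$. They therefore contribute at most $\tilde y$ to the average over $F$. The discarded rounds contribute at most $v$ in expectation. This proves the upper bound, and the same argument applies to $1-\ell_t(i)$.

The lower bounds follow from the upper bounds and the identity
$$y(i)+y'(i)+\bar y(i)+\bar y'(i)=\mathbb I\{i\text{ is not missed}\}.\tag{5}$$
∎

### A.2 Proof of Theorem 2

Let $\eta=1/D$, and define $q_b$ by the formula of Algorithm 1 for all $b\le\tau+2$.

**Stability.** We have $q_2=q_1$ and $q_{b+2}(i)=q_{b+1}(i)e^{-\eta z_b(i)}/Z_b$, where $1-\eta\langle q_{b+1},z_b\rangle\le Z_b\le1$. If $q_{b+1}\le2q_b$, then property 3 gives $Z_b\ge1/2$, so $q_{b+2}\le2q_{b+1}$. By induction, and because $Z_b\le 1$,
$$q_{b+1}\le2q_b,\qquad q_{b+1}(i)-q_{b+2}(i)\le\eta\,q_{b+1}(i)z_b(i).\tag{6}$$
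In particular, the total variation distance between $q_{b+1}$ and $q_{b+2}$ is at most $2\eta\langle q_b,z_b\rangle$.

**Regret.** Fix $k$ and let $\rho_b=\langle q_b,c_{b+1}\rangle-c_{b+1}(k)$. The event $\{b\le\tau\}$ belongs to $\mathcal F_b$. Each allotment coin is independent of that round's proposals. At most $3m$ rounds of the run are played arbitrarily. By property 1, the expected regret divided by $m$ is therefore at most
$$3+\mathbb E\sum_{b\le\tau}\Bigl(\tfrac12\bigl(\langle q_b,c_b\rangle-c_b(k)\bigr)+\tfrac12\rho_b+g+s_b\Bigr).$$
For $b\ge2$ we have $\langle q_b,c_b\rangle-c_b(k)=\rho_{b-1}+\langle q_b-q_{b-1},c_b\rangle$. Shifting the index and using the total variation bound, the last display is at most
$$4+\mathbb E\sum_{b\le\tau}\bigl(\rho_b+g+s_b+\eta\langle q_b,z_b\rangle\bigr).$$
Property 2 gives $\rho_b\le\mathbb E_b[1-z_b(k)]+\beta_b$ and $\mathbb E_b\langle q_b,z_b\rangle\le1+\beta_b$. The check in step 2 was passed before experiment $\tau$, and each term of that check is at most $2$. Hence $\sum_{b\le\tau}(1+s_b-z_b(k))\le10LD+4$. The total is at most
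$$8+10LD+2D+gB+B/D\le16LD+gB.$$

**Abort probability.** For nonnegative losses, the standard exponential weights inequality states that, for every $\tau'\le\tau$,
$$\sum_{b\le\tau'}\bigl(\langle q_{b+1},z_b\rangle-z_b(k)\bigr)\le\frac{\ln K}\eta+\frac\eta2\sum_{b\le\tau'}\langle q_{b+1},z_b^2\rangle .$$
For $b\ge2$, (6) gives
$$\langle q_b-q_{b+1},z_b\rangle\le\eta\sum_iq_b(i)z_{b-1}(i)z_b(i)\le\eta\langle q_{b-1},z_{b-1}^2\rangle+\tfrac\eta2\langle q_b,z_b^2\rangle .$$
Put $Y_b=\mathbb I\{b\le\tau\}\bigl(\mathbb E_b\langle q_b,z_b\rangle-\langle q_b,z_b\rangle\bigr)$. Combining the two displays, for all $k$ and all $\tau'\le\tau$,
$$\begin{aligned}\sum_{b\le\tau'}(1+s_b-z_b(k))\le{}&\sum_{b\le\tau}\Bigl(s_b+\bigl(1-\mathbb E_b\langle q_b,z_b\rangle\bigr)_+\Bigr)+\max_j\Bigl|\sum_{b\le j}Y_b\Bigr|\\&+LD+\frac5{2D}\sum_{b\le\tau}\langle q_b,z_b^2\rangle .\end{aligned}$$
The variable $Y_b$ is $\mathcal F_{b+2}$-measurable and $\mathbb E_bY_b=0$. So the even and the odd terms form two martingale difference sequences. Since $\langle q,z\rangle^2\le\langle q,z^2\rangle$, (4) gives $\sum_b\mathbb EY_b^2\le D^2$. Doob's $L^2$ inequality then bounds the expected maximum by $4D$.

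The right-hand side is nonnegative, and its expectation is at most $(L+7.5)D\le5LD$. Markov's inequality completes the proof. ∎

### A.3 Proof of Theorem 3

Fix an experiment $b$, condition on $\mathcal F_b$, and write $q=q_b$ and $c=c_{b+1}$. Let $v^{\rm p}$ and $v^{\rm m}$ be the values of $v(\cdot)$ on its preparation and measurement epochs.

Let $\mathcal P$ denote the full peeling, including the steps that the learner does not carry out. The target is independent of $\mathcal P$, so
$$\mathbb P(r^\star\ge r\mid\mathcal P)=u_r.\tag{7}$$
We also have
$$\sum_{r=0}^{n+1}h_r\le2L,\qquad\frac{h_r}{a_r}\le h_r+\frac{2L}n\quad\text{whenever }a_r>0.\tag{8}$$
The second bound is immediate from the definition of $a_r$. For the first, note that $h_r=1-u_{r+1}/u_r\le\ln(u_r/u_{r+1})$. The steps with $u_{r+1}\ge1/T$ thus contribute at most $\ln T$. Only two other cells can be nonempty: the one that takes the remaining weight below $1/T$, and $C_{n+1}$.

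The next lemma shows that little weight is left unpeeled.

**Lemma 2.** *If $\alpha_\varepsilon\le\alpha$, then $\mathbb Eu_{n+1}\le1/T+\zeta+4v^{\rm p}/n$.*

*Proof.* If fewer than half of the preparation slots are calm, then $v^{\rm p}>n/4$ and the claim is trivial. Assume that at least half are calm.

The Motzkin–Straus theorem states that $x^\top(\mathrm{Id}+\mathbf A)x\ge\|x\|_1^2/\alpha$ for all $x\ge0$, where $\mathbf A$ is the adjacency matrix of an undirected graph with independence number at most $\alpha$. In a directed graph, let $N[j]$ consist of $j$ and its out-neighbors. Ignoring orientations, the theorem yields
$$\sum_jx_j\sum_{i\in N[j]}x_i\ge\frac{\|x\|_1^2}{2\alpha}.$$

Call step $r$ a *success* if $u_r<1/T$ or $q(N_r)\ge u_r/(4\alpha)$. Consider a calm slot $r$ with $u_r\geq1/T$, and the graph $G_t^\varepsilon$ at its first round. Let $F$ be the set of $j\in U_r$ with $q(N[j]\cap U_r)<u_r/(4\alpha)$. The last display, applied to the restriction of $q$ to $F$, gives $q(F)^2/(2\alpha)\le q(F)u_r/(4\alpha)$. Hence $q(F)\le u_r/2$.

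Every edge of this graph has probability at least $\varepsilon/2$ throughout the slot. Its expected count in the allotted rounds is therefore at least $120L$. By (3), the step is a success with conditional probability at least $1/2-K\zeta\ge1/3$.

The number of successes thus dominates a $\mathrm{Bin}(n/2,1/3)$ variable, whose mean is $60\alpha L$. With probability at least $1-\zeta$ there are at least $30\alpha L$ successes.

Now suppose $u_{n+1}\ge1/T$. Then every success has $|C_r|=\lceil K/\alpha\rceil$ or $h_r\ge1/(4\alpha)$. The first case occurs at most $\alpha$ times, and by (8) the second occurs at most $8\alpha L$ times. Hence $\mathbb P(u_{n+1}\ge1/T)\le\zeta$. ∎

**Property 1.** Given the first $r-1$ steps of the peeling,
$$\mathbb P(e_r=j)=q(j)\mathbb I\{j\in U_r\}+q(j)\mathbb I\{j\notin U_r\}=q(j).$$
The first term comes from the event $J\in U_r$ and the second from $J\notin U_r$.

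By (8), $\|w\|_1=\sum_{r\le r^\star}h_r\le2L$, so $\pi$ is a distribution. By (7), $\mathbb E[w\mid\mathcal P]=q$. This gives $\mathbb E\|w\|_1=1$ and hence $\mathbb E\pi=q$.

Next, $\sum_ra_rq(\cdot\mid C_r)\le nw/(2L)\le n\pi$. So $\nu\ge0$ and $\|\nu\|_1=\sum_{r=1}^n(1-a_r)$; if this is zero, $\nu$ is never used. The conditional laws of $j_1,\dots,j_n$ therefore sum to $n\pi$.

Because the cyclic shift is uniform, every proposal in either epoch has marginal law $q$. Property 1 holds with $g=0$.

**Property 2.** Let $i\in C_r$ with $1\le r\le n$. The factor $1/u_r$ cancels the probability of the event $r^\star\ge r$, on which $e_r=d_r$. The weight on $y'(i)$ cancels the probability that $\chi_r=1$ and $j_r=i$. The law of the primary observations does not depend on $j_r$. Therefore
$$\mathbb E[z(i)\mid\mathcal P]=\mathbb E'\bigl[\bar y(A)+y(i)+\kappa y'(i)\bigr],\tag{9}$$
where $\mathbb E'$ refers to using the triple $(A,d_r,i)$ in a uniformly random slot.

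Apply Lemma 1 in each slot, treating secondary rounds as unlabeled for the terms that do not use them. With $\beta_b=2v^{\rm m}/n$ we get
$$\mathbb E[z(i)\mid\mathcal P]\le1+c(i)-c(A)+\beta_b.$$
This also holds for $i=A$, where $z(i)=1$, and for $i\in C_{n+1}$, where $z(i)=0$. Finally, $\mathbb Ec(A)=\langle q,c\rangle$ and $\sum_b\beta_b\le2S/n\le D$.

**Property 3.** In each cell, at most one action has a nonzero companion term. By (8),
$$\langle q,z\rangle\le h_0+\sum_{r:\,a_r>0}\bigl(2h_r+h_r/a_r\bigr)\le8L\le D/4.$$

**Accuracy.** Assume $\alpha_\varepsilon\le\alpha$. Strong observability gives $p_t(i,i)+p_t(j,i)\ge\varepsilon$ for all $t$ and all $j\ne i$. Each entry of a triple is played with probability $1/6$ per round, and $A\ne d_r$. By (3), each of the following has probability at most $\zeta$ under $\mathbb E'$:

- no primary round reveals $A$;
- no primary round reveals $d_r$;
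- no labeled round reveals $i$.

Given $\mathcal P$, consider the probability that no primary round of a measurement slot reveals $i$, when $A$ and $d_r$ are the primary actions. Let $\mu_b$ be its maximum over all slots, all $r\in[n]$ and all $i\in C_r$. Set $\mu_b=0$ if these cells are all empty.

Suppose that the two epochs of the experiment form a calm interval. By (3), the following holds with probability at least $1-nK\zeta$: for every $r$ and every $i\in N_r\setminus\{d_r\}$, we have $p_t(d_r,i)>\varepsilon/8$ at some round of slot $r$. By (2), this probability is then at least $\varepsilon/16$ throughout the measurement. The expected number of primary observations of $i$ is at least $\Delta\varepsilon/96=5L$. Hence
$$\mathbb E\mu_b\le(nK+1)\zeta\le1/(KT).$$
Each $v_t$ is counted in at most two experiments, so at most $S'$ experiments are not calm. Over the whole run,
$$\mathbb E\sum_{b\le\tau}\mu_b\le S'+1/K.\tag{10}$$

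We now check the first condition in (4). For $i\in C_r$ with $r\in[n]$,
$$\mathbb E[z(i)^2\mid\mathcal P]\le\frac2{u_r}\Bigl(4+\frac{\kappa\mu_b}{a_r\,q(i\mid C_r)}\Bigr),$$
where $a_r$ takes its value on the event $r^\star\ge r$. Using (8) and $|C_r|\le2K/\alpha$,
$$\mathbb E[\langle q,z^2\rangle\mid\mathcal P]\le16L+2\kappa\mu_b\sum_{r=1}^n|C_r|\Bigl(h_r+\frac{2L}n\Bigr)\le16L+\frac{12\kappa LK}{\alpha}\mu_b.$$
By (10), the expected sum over the run is at most $16LB+12L+12\kappa LKS'/\alpha\le D^2$.

For the second condition, (9) and the lower bound of Lemma 1 give, for $i\notin C_{n+1}$,
$$\mathbb E[z(i)\mid\mathcal P]\ge1+c(i)-c(A)-\beta_b-2\zeta-(1-\kappa)\mu_b.$$
On $C_{n+1}$, the estimate falls short of $1+c(i)-c(A)$ by at most $2$. Thus
$$1-\mathbb E\langle q,z\rangle\le\beta_b+2\zeta+(1-\kappa)\mathbb E\mu_b+2\mathbb Eu_{n+1}.$$
The right-hand side is nonnegative. By Lemma 2 and (10), its expected sum over the run is at most $10S/n+(1-\kappa)S'+4\le D$. ∎

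### A.4 Proof of Theorem 4

If any experiment is started, then $B\ge2$ and hence $\gamma B\ge1$. Since $(1-x)^K\le1/(1+Kx)$ on $[0,1]$,
$$\sum_i\frac{q(i)}{o(i)}\le\sum_i\Bigl(q(i)+\frac1K\Bigr)=2.\tag{11}$$
In each round, every action of $Q$ is played as primary with probability at least $1/(4K)$. Every action of $P$ is played as secondary with probability exactly $1/(4K)$. Note that $m/(4K)=960L/\varepsilon$.

**Validity.** Primary proposals and fresh samples have marginal law $q$. A proposal is secondary with probability at most $\mathbb E_b|P|/K\le\gamma\bar\delta/K+\mathbb E_bs_b$. This gives property 1.

Given $Q$, the law of the primary observations does not depend on $\xi$ or $P$. Also $y'=0$ when $\xi=0$. Therefore
$$\mathbb E_b\bigl[y(i)+y'(i)/\gamma\mid Q\bigr]=\mathbb E_b\bigl[y(i)+y'(i)\mid Q,\ \xi=1\bigr],\tag{12}$$
and likewise for $\bar y$ and $\bar y'$.

Condition further on the preparation and apply Lemma 1 to the measurement epoch $I$. Since $\mathbb P(i\in Q)=o(i)$,
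$$\mathbb E_b\hat c(i)\le c_{b+1}(i)+v(I),\qquad\mathbb E_b\hat f(i)\le1-c_{b+1}(i)+v(I).$$
Property 2 follows with $\beta_b=2v(I)$, and these numbers sum to at most $2S\le D$.

By (5) and (11),
$$\langle q,z\rangle=\langle q,\hat c+\hat f\rangle\le2/\gamma\le2\sqrt{B/\gamma}\le D/4,$$
which is property 3.

**Second moment.** The quantity $y(i)+y'(i)/\gamma$ is at most $1$ if $\xi=0$ and at most $1/\gamma$ if $\xi=1$. Its second moment given $Q$ is thus at most $2/\gamma$. By (11), $\mathbb E_b\langle q,\hat c^2\rangle\le4/\gamma$, and the same holds for $\hat f$. Hence $\mathbb E_b\langle q,z^2\rangle\le16/\gamma$. The first condition in (4) follows because $16B/\gamma\le D^2$.

**Misses.** From now on assume $\delta_\varepsilon\le\delta$. By (5) and (12),
$$1-\mathbb E_b\langle q,z\rangle=\sum_iq(i)\,\mathbb P\bigl(i\text{ is missed in the measurement}\mid\mathcal F_b,\ i\in Q,\ \xi=1\bigr).$$
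Every $G_t^\varepsilon$ is observable, so a sweep misses $i$ with probability at most $\zeta$.

Suppose that the two epochs form a calm interval. Fix $Q\ni i$ and $\xi=1$, and let $\lambda$ be the expected number of labeled observations of $i$ in the preparation.

- If $\lambda\le15L$, the test passes with probability at most $\zeta$.
- If $\lambda>15L$ and the test passes, the measurement uses the same sampling law. By (2), its expected count exceeds $5L$, so $i$ is missed with probability at most $\zeta$.

In both cases the overall miss probability is at most $2\zeta$. At most $4S$ experiments are not calm. Therefore
$$\mathbb E\sum_{b\le\tau}\bigl(1-\mathbb E_b\langle q_b,z_b\rangle\bigr)_+\le4S+1.$$

**Sweeps.** The loopless vertices of any $G_t^\varepsilon$ are covered by the out-neighborhoods of at most $2\delta+2$ actions. To see this, take a smallest weakly dominating set, one in-neighbor of each of its members, and any two distinct actions. Greedy set cover is within a factor $1+\ln K$ of optimal (Chvátal, 1979). So the covering step succeeds whenever $\hat G$ contains some $G_t^\varepsilon$.

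Consider a sweep in a calm epoch with first round $t$. Call it *faulty* if $\hat G$ omits an edge of $G_t^\varepsilon$, or contains a pair whose probability is at most $\varepsilon/8$ throughout the epoch. The corresponding expected counts are at least $480L$ and at most $120L$. A fault therefore has probability at most $K^2\zeta$.

Call a test *faulty* if some $i\in Q$ with expected count at least $60L$ is seen fewer than $30L$ times. This has probability at most $K\zeta$. With probability at least $1-1/T$, the run contains no fault of either kind.

On that event, let $b<b'$ be consecutive sweeping experiments of the same parity. Suppose that epochs $b+1,\dots,b'$ form a calm interval. Then the covering step of experiment $b$ succeeded, so every action has, in $\hat G$, a self-loop or an in-edge from $W$. By (2), that edge has probability at least $\varepsilon/16$ throughout epoch $b'$. Every $i\in Q$ then has expected count at least $60L$, and the test of experiment $b'$ passes. This is a contradiction.

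These intervals are thus not calm, and for each parity they are disjoint. So there are at most $1+2S$ sweeps per parity, and $\mathbb E\sum_{b\le\tau}s_b\le4S+3$. Adding the bound on misses gives $8S+4\le D$, which is the second condition in (4). ∎

### A.5 Proof of Theorem 5

Every rate is at least $\sqrt{T/\varepsilon}$, so the listed configurations have $\varepsilon\ge1/T$. There are thus $O(L^2)$ configurations and $O(L^3)$ runs. Given the past, Theorems 2–4 apply to each run.

For a listed Peel configuration, $m=O(\alpha L^2/\varepsilon)$. Since $\Phi_s\le T$, we have $\alpha/\varepsilon\le\sqrt{\alpha T/\varepsilon}$. Hence
$$mD=O\Bigl(mL+\sqrt{LmT}+\Delta S+\min\bigl\{mS,\ m\sqrt{LKS/\alpha},\ \sqrt{LKmT/\alpha}\bigr\}\Bigr)=O(L^3\Phi_s).$$
For a listed Watch configuration, $m=O(KL/\varepsilon)$ and similarly $K/\varepsilon\le\sqrt{KT/\varepsilon}$. Hence
$$mD=O\bigl(\sqrt{mT}+(m\delta/K)^{1/3}T^{2/3}+mS+m\bigr)=O(L\Phi_w),$$
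and $gT=O\bigl(L(m\delta/K)^{1/3}T^{2/3}\bigr)=O(L^2\Phi_w)$. By Theorem 2, a run of rate $\Phi$ has expected regret $O(L^4\Phi)$ against any fixed action, whether or not its guess is correct.

Fix $\varepsilon$ with $\alpha_\varepsilon<\infty$; the argument for $\delta_\varepsilon$ is identical. Round $\varepsilon$ down and $\alpha_\varepsilon$ up to the grid. This multiplies the rate by at most $4$. Lowering the threshold only adds edges, so the resulting configuration is accurate.

If its rate $\Phi$ exceeds $T$, the bound $R_T\le T$ suffices. Otherwise the configuration is on the list, and the probability that all its runs abort is at most $2^{-2L}\le1/T$. All runs up to and including these have rate at most $\Phi$. Thus $R_T=O(L^3\cdot L^4\Phi)+1$.

Each round and each slot takes $O(K)$ operations. Greedy covering takes $O(K^2)$ operations, at most once per epoch, and the epochs of Watch have at least $K$ rounds. ∎

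## B Proofs of Lower Bounds

Fix a learner. Let $R_s$ and $R_w$ be its worst-case regrets over the two classes in Theorem 6. The first class is contained in the second, so $R_w\ge R_s\ge0$.

We draw instances at random and measure regret against a fixed action. Several constructions use only the first $T_0$ rounds. After those rounds, all losses are zero and the matrix is frozen. If the random instance leaves the class with probability $x$, such outcomes contribute at most $xT_0$ to the expected regret.

The *transcript* consists of the learner's random seed and its feedback. We use Pinsker's inequality, the chain rule, and the bound $\mathrm{KL}\bigl(\mathrm{Bern}(\frac12)\,\|\,\mathrm{Bern}(\frac12\pm\beta)\bigr)\le3\beta^2$ for $\beta\le1/4$.

Theorem 6 follows from Lemmas 3, 4, 6 and 7, since a sum of three terms is at most three times the largest.

### B.1 The Stationary Terms

These bounds follow the usual arguments (Alon et al., 2015; Esposito et al., 2022). We include a proof in order to cover every horizon.

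**Lemma 3.** *We have $R_s=\Omega(\min\{T,\sqrt{\alpha T/\varepsilon}\})$ and*
$$R_w=\Omega\bigl(\min\{T,\sqrt{KT/\varepsilon}+(\delta/\varepsilon)^{1/3}T^{2/3}\}\bigr).$$

*Proof.* Take $k\ge2$ *good* actions, and give all other actions, the *bad* ones, loss $1$. Under $\mathbb P_0$, the good losses are independent fair bits. Under $\mathbb P_i$, good action $i$ has mean $1/2-\beta$ instead. Let $O$ be the total number of observations of good losses. If
$$\mathbb E_0O\le k/(100\beta^2),\tag{13}$$
then the total variation distance between the transcripts under $\mathbb P_0$ and $\mathbb P_i$ is on average at most $\sqrt{3/200}<1/8$. The average regret is then at least $\beta T(1-1/k-1/8)\ge\beta T/4$.

In the following graphs, every edge has probability $\varepsilon$.

For the first claim, let $k=\max\{2,\alpha\}$. If $\alpha=1$, use the complete graph with self-loops. Otherwise use all self-loops and all edges pointing to bad actions. In both cases $\mathbb E_0O\le2\varepsilon T$, so $\beta=\min\{1/4,\sqrt{k/(200\varepsilon T)}\}$ satisfies (13). Taking $\alpha=K$ also gives the term $\sqrt{KT/\varepsilon}$ for $R_w$.

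For the remaining term, let $k=2\min\{\delta,\lfloor K/3\rfloor\}$. Give every bad action a self-loop. Split the good actions into pairs, and let each pair be revealed only by its own bad action. Set $\beta=\min\{1/4,(k/(\varepsilon T))^{1/3}\}$.

If bad actions are played at most $k/(200\varepsilon\beta^2)$ times in $\mathbb P_0$-expectation, then (13) holds. Otherwise the regret under $\mathbb P_0$ is at least $k/(400\varepsilon\beta^2)\ge\beta T/400$. ∎

In particular, $R_s$ and $R_w$ are $\Omega(1)$. Additive constants can therefore be ignored below.

**Remark 1.** Observability at a threshold $\varepsilon_0=\tilde\Theta(K^3/T)$ does not by itself justify the second rate in (1) at smaller thresholds. Let $T=K^4$, $\varepsilon=K^{5/2}/T$ and $k=\lfloor K/2\rfloor-1$. Give each good action a self-loop of probability $\varepsilon$ and an in-edge of probability $\varepsilon_0$ from its own bad action. Let one further bad action be loopless and surely revealed by another bad action. Give the other bad actions sure self-loops.

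The graph is observable at $\varepsilon_0$, and $(\delta_\varepsilon/\varepsilon)^{1/3}T^{2/3}=TK^{-5/6}$. Yet either bad actions are played more than $\varepsilon T/\varepsilon_0$ times in $\mathbb P_0$-expectation, or (13) holds with $\beta=\sqrt{k/(200\varepsilon T)}$. In both cases the regret is $\Omega(TK^{-3/4})$.

### B.2 Spikes of Visibility

Fix $\beta\le1/6$ and put $\lambda=2\beta\varepsilon/(1-\varepsilon)$. Then $\lambda\le4\beta\varepsilon$ and $\lambda\le1/2-\beta$. In *world* $x\in\{0,1\}$, each round independently draws the loss of action 1 and a *visibility*:
$$(\ell_t(1),\text{visibility})=\begin{cases}(x,\ \varepsilon)&\text{with probability }1/2+\beta,\\(1-x,\ \varepsilon)&\text{with probability }1/2-\beta-\lambda,\\(1-x,\ 1)&\text{with probability }\lambda\text{ (a spike).}\end{cases}$$
Action 2 has loss $1/2$, and all remaining actions have loss $1$.

Consider an edge into action 1 whose probability equals the visibility. In both worlds, it shows each of the values $0$ and $1$ with probability $(1/2+\beta)\varepsilon$.

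**Lemma 4.** $R_s=\Omega(\min\{T,S/\varepsilon\})$.

*Proof.* Take $\beta=1/6$ and $T_0=\min\{T,\lfloor S/(32\varepsilon)\rfloor\}$. Let $p_t(j,1)$ equal the visibility for all $j$, and let all other entries equal $\varepsilon$. Then $\alpha_\varepsilon=1$.

The transcript has the same law in both worlds. So the regret against action 1 in world 0 and the regret against action 2 in world 1 sum to at least $\beta T_0$. One of them is at least $T_0/12$.

The drift is at most twice the number of spikes, so its expectation is at most $2\lambda T_0\le S/24$. It exceeds $S$ with probability at most $1/24$. Hence $R_s\ge T_0/24$. ∎

*Proof of Proposition 1.* Let $T$ be large, $\varepsilon=T^{-1/9}$ and $\beta=T^{-3/10}$. Let $p_t(1,1)=p_t(2,1)$ equal the visibility, and let all other entries equal $1$. Add a reference world in which $\ell_t(1)$ is a fair bit and the visibility is always $(1+2\beta)\varepsilon$.

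The reference world has zero drift and $\alpha_\varepsilon=1$. An algorithm as in the statement has regret $\tilde O(T^{5/9})$ there, so it plays action 3 only $\tilde O(T^{5/9})$ times in expectation.

Actions 1 and 2 give identically distributed feedback in all three worlds. The divergence from the reference transcript to either of the other two is therefore $\tilde O(\beta^2T^{5/9})=o(1)$. It follows that the regret in world 0 or in world 1 is $\Omega(\beta T)=\Omega(T^{7/10})$.

In those two worlds the expected number of spikes is $O(T^{0.59})$. By a Chernoff bound, the drift is at most $T^{2/3}$ with probability at least $1-1/T$. Also $\delta_1=1$, and $\Phi_w(1,1)=O(T^{2/3})$ for $S=T^{2/3}$. The algorithm would thus have regret $\tilde O(T^{2/3})$, a contradiction. ∎

### B.3 Densities with Matching Moments

Let $M=4L$, so that $M!\ge e^M\ge(KT)^4$. For $\Lambda\in(0,1]$ and $Z\in\{0,\dots,2M-1\}$, define
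$$\theta(Z)=\Lambda\sin^2\Bigl(\frac{\pi Z}{2M}\Bigr).$$
Then $\theta(0)=0$, and $\Lambda/M^2\le\theta(Z)\le\Lambda$ for $Z\ne0$.

Given $Z$, draw $N\sim\mathrm{Bin}(n,\varepsilon)$ and then a string $X$ of $N$ independent $\mathrm{Bern}(\theta(Z))$ bits. Let $\mu_{\rm even}$ and $\mu_{\rm odd}$ be the laws of $X$ when $Z$ is uniform over the even and over the odd values, respectively.

**Lemma 5.** *If $2n\varepsilon\Lambda\le1$, then $\|\mu_{\rm even}-\mu_{\rm odd}\|_1\le2/M!$.*

*Proof.* The function $\theta(Z)^k$ is a trigonometric polynomial of degree $k$ in $\pi Z/M$. For $k<M$, its average over any $M$ equally spaced points of the circle equals its constant coefficient. The two laws of $\theta$ therefore have equal moments of every order $k<M$. For $k\ge M$, their moments differ by at most $\Lambda^k$.

Given $N$, a string with $j$ ones has probability $\theta^j(1-\theta)^{N-j}$. The absolute values of the coefficients of $\theta^k$, summed over all strings, give the coefficient of $\theta^k$ in $(1+2\theta)^N$. Since $\mathbb E\binom Nk=\binom nk\varepsilon^k$, the distance is at most
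$$\sum_{k\ge M}\binom nk(2\varepsilon\Lambda)^k\le\sum_{k\ge M}\frac1{k!}\le\frac2{M!}.$$
∎

Both remaining constructions assume $S\ge1$. They divide the first $T_0=\min\{T,\lfloor S\rfloor n\}$ rounds into *segments* of length $n$, the last possibly shorter. Each segment has an independent random graph $H$. We set $p_t=\varepsilon$ on the edges of $H$ and $p_t=0$ elsewhere. The drift is then at most $S$.

Suppose that the edges $(j,i)$ with $j\ne i$ belong to $H$ independently with probability $\theta(Z)$. We can generate the feedback on $i$ as follows. In each round, toss a coin of bias $\varepsilon$, and inspect the pair $(I_t,i)$ only if the coin succeeds. When a pair with $I_t\neq i$ is inspected for the first time in the segment, read its status from the next unused bit of $X$. The length of $X$ is the number of successful coins. Thus these edges influence the transcript only through $X$.

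**Lemma 6.** $R_s=\tilde\Omega\bigl(\min\{T,\ \alpha S/\varepsilon,\ \sqrt{\alpha KS}/\varepsilon,\ \sqrt{KT/\varepsilon}\}\bigr)$.

*Proof.* If $S<1$, this follows from Lemma 3, because $\min\{T,\alpha/\varepsilon\}\le\sqrt{\alpha T/\varepsilon}$. If $\alpha<8LM^2$, it follows from Lemma 4. Otherwise set
$$\Lambda=\frac{8LM^2}\alpha,\qquad n=\Bigl\lfloor\frac1{2\varepsilon\Lambda}\Bigr\rfloor\ge1,\qquad\beta=\min\Bigl\{\frac14,\ \frac1{8M}\sqrt{\frac K{\varepsilon T_0}}\Bigr\}.$$
In each segment, every action $i$ draws an independent value $Z_i$. The graph $H$ has all self-loops, and contains each other pair $(j,i)$ independently with probability $\theta(Z_i)$. Consider three kinds of laws.

- Under $\mathbb P_0$, every $Z_j$ is uniform over the odd values, and all losses are independent fair bits.
- $\mathbb Q_i$ is the same, except that $Z_i$ is uniform over the even values.
- $\mathbb P_i$ is the same as $\mathbb Q_i$, except that $\ell_t(i)\sim\mathrm{Bern}(1/2-\beta)$ in the segments with $Z_i=0$.

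We first check that $\mathbb P_i$ stays in the class. An independent set of size $\alpha+1$ contains $\alpha$ actions other than $i$, each with density at least $8L/\alpha$. In one segment, such a set exists with probability at most $K^\alpha e^{-8L(\alpha-1)}\le(KT)^{-3}$. Instances outside the class thus contribute at most $1$ to the regret.

Let $T_i$ count the plays of $i$ in the first $T_0$ rounds. Apply Lemma 5 to each segment. The transcripts under $\mathbb P_0$ and $\mathbb Q_i$ are within total variation distance $2T/M!\le1/K$. Hence
$$\frac1K\sum_i\mathbb E_{\mathbb Q_i}T_i\le\frac{2T_0}K.$$

When $Z_i=0$, action $i$ is revealed only by its self-loop. Condition on all the values $Z_j$ and graphs $H$, which have the same law under $\mathbb Q_i$ and $\mathbb P_i$. The chain rule then bounds the divergence from the $\mathbb Q_i$-transcript to the $\mathbb P_i$-transcript by $3\beta^2\varepsilon\,\mathbb E_{\mathbb Q_i}T_i$. By the Pinsker and Jensen inequalities, and because $K\ge\alpha\ge16M$,
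$$\frac1K\sum_i\mathbb E_{\mathbb P_i}T_i\le T_0\Bigl(\frac2K+\sqrt{\frac{3\beta^2\varepsilon T_0}K}\Bigr)\le\frac{T_0}{2M}.$$

Under $\mathbb P_i$, a segment has $Z_i=0$ with probability $1/M$. The regret against $i$ is therefore at least $\beta(T_0/M-\mathbb E_{\mathbb P_i}T_i)$. Averaging over $i$ gives
$$R_s+1\ge\frac{\beta T_0}{2M}=\tilde\Omega\bigl(\min\{T_0,\sqrt{KT_0/\varepsilon}\}\bigr).$$
The claim follows from $T_0=\tilde\Omega(\min\{T,\alpha S/\varepsilon\})$. ∎

**Lemma 7.** $R_w=\tilde\Omega(\min\{T,KS/\varepsilon\})$.

*Proof.* If $S<1$ use Lemma 3, and if $K<128LM^3$ use Lemma 4. Otherwise set
$$\Lambda=\frac{8LM^2}K,\qquad n=\Bigl\lfloor\frac1{32M\varepsilon\Lambda}\Bigr\rfloor\ge1,\qquad\beta=\frac1{4M-2}.$$
Actions $2,\dots,K$ have self-loops and loss $1/2$. Each segment draws $Z$ uniformly from $\{1,\dots,2M-1\}$. The graph $H$ contains each pair $(j,1)$ with $j\ne1$ independently with probability $\theta(Z)$, and has no further edges.

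In one segment, action 1 has no in-neighbor with probability at most $e^{-4L}$. If it has one in every segment, then $\delta_\varepsilon=1$. Instances outside the class thus contribute at most $1$ to the regret.

In world $x\in\{0,1\}$, the loss of action 1 equals $(Z+x)\bmod2$ throughout the segment. Its mean is $1/2+\beta$ in world 0 and $1/2-\beta$ in world 1.

The feedback of a segment depends on $Z$ only through the string $X$ and, if $X$ contains a one, the loss of action 1. An all-zero string has the same probability in both worlds. Now take any other string $X$ together with either loss value. Because $\theta(0)=0$, the probabilities of this pair in the two worlds differ by exactly
$$\frac M{2M-1}\,\bigl|\mu_{\rm even}(X)-\mu_{\rm odd}(X)\bigr|.$$
By Lemma 5, the two transcripts are within total variation distance $2T/M!\le1/4$.

It remains to limit what the learner gains within a segment once it has seen the loss. Let $I_t'$ be the action it would play if the string of the current segment consisted of zeros. This action is independent of the current $Z$, and
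$$\mathbb P(I_t\ne I_t')\le n\varepsilon\Lambda\le\beta/8.$$
In world 0, the expected regret of round $t$ against action 2 is therefore at least
$$\beta\,\mathbb P(I'_t=1)-\beta/16\ \ge\ \beta\,\mathbb P(I_t=1)-\beta/8.$$
In world 1, the expected regret of round $t$ against action 1 is likewise at least $\beta\,\mathbb P(I_t\ne1)-\beta/8$.

These two quantities sum to at least $\beta(1-\frac14-\frac14)=\beta/2$. Hence $R_w+1\ge\beta T_0/4$, and the claim follows from $T_0=\tilde\Omega(\min\{T,KS/\varepsilon\})$. ∎
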